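# How Far Tuning the Prior Can Improve the Posterior Bayes Factor Test of High Dimensional Means

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang and Xu compare two normal mean vectors by means of Aitkin's posterior Bayes factor under an inverse Wishart prior. We determine, up to constants, the efficiency that can be guaranteed by tuning this prior. We assume that $p/n\to c\in(0,\infty)$, that the common covariance matrix has condition number at most $K$, and that the local alternatives are isotropic. The tuned prior scale matrix is a constant multiple of $nI_p$. Efficiency is measured against the best test that does not know the population eigenvectors.

The original test has worst-case efficiency of order $K^{-2}$. With the best prior, the order is $1$ for $c<1$, $1/\ln K$ for $c=1$, and $K^{-1/2}$ for $c>1$. For the ordinary Bayes factor, which gives the ridge-regularized Hotelling test, the orders are $K^{-1}$, $1/\ln K$ and $K^{-1/2}$. For every $c\ne1$ there are spectra on which the posterior Bayes factor beats all these ridge tests by an arbitrarily large factor. For $c>1$, allowing a negative ridge parameter keeps the efficiency bounded away from zero uniformly in $K$, and the worst case tends to exactly $1/4$ as $c\to\infty$.

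**Keywords:** high dimension; mean test; posterior Bayes factor; asymptotic efficiency; negative ridge

**MSC:** 62H15

## 1. Introduction

When the dimension $p$ is comparable to the sample size $n$, a test of mean vectors has to regularize the sample covariance matrix. A Bayes factor does this through its prior. The posterior Bayes factor of Aitkin [2] averages each likelihood over the posterior, and so uses the data twice. Jiang and Xu [1] computed it for the two-sample problem, proved its asymptotic normality and obtained its local power. Their prior scale matrix is so large that it overwhelms the sample covariance matrix, and the power coincides with that of the Euclidean tests in [3,4].

In this article, we ask how far a better choice of the two hyperparameters can take this test, and whether the second use of the data contributes anything.

Several other tests use the covariance structure in high dimension. The ridge-regularized Hotelling test was introduced in [5]. Its local power and the best positive ridge parameter were derived in [6], which is the closest earlier work. Nonlinear spectral shrinkage is studied in [7], and [8] finds an optimal shrinker for a related detection problem with $p<n$. For spiked covariances with $n=o(p)$, ref. [9] shows that nonnegative quadratic forms can lose power that negative weights recover. The usefulness of negative ridge parameters is known in regression [10–12]. On the Bayesian side, ref. [13] combines Bayes factors with random projections, and [14] notes that the ordinary inverse Wishart Bayes factor reduces to a ridge statistic.

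To our knowledge, none of these works determines how far a ridge test or a Bayes factor test can be from the best possible test as the spectrum varies. We do so for isotropic local alternatives in the proportional regime, with matching upper and lower bounds. The posterior Bayes factor turns out to be better than the ordinary one. For $p/n\to c<1$, its efficiency is bounded below independently of the condition number, whereas that of the best test in [6] is not. For $c\ge1$, we construct spectra on which both fall short, and we show that these spectra are the worst up to constants.

Section 2 defines the efficiencies and states the results. Section 3 describes the least favorable spectra, and Section 4 concludes. All proofs are in Appendix A.

## 2. Efficiency of Tests Based on Posterior Bayes Factor

We observe independent samples of sizes $n_1,n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, and test $H_0:\mu_1=\mu_2$. Put $n=n_1+n_2$ and $N=n-1$. Let $S$ be the pooled matrix of sums of squares and products, and let

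$$Z=\sqrt{n_1n_2/n}\,(\bar X-\bar Y),\qquad \theta=\sqrt{n_1n_2/n}\,(\mu_1-\mu_2),\qquad T=(S+ZZ^T)/N .$$

The priors in [1] are flat for the means. For $\Sigma$ they are inverse Wishart with scale matrix $k^{-1}I_p$, with $m+1$ degrees of freedom under the null hypothesis and $m+2$ under the alternative, where $m>p-2$. Write $k=1/(2N\lambda)$ and

$$\ell(\lambda)=\ln\left|1+Z^T(S+N\lambda I_p)^{-1}Z\right| .$$

Formula (7) of [1] for the posterior Bayes factor becomes

$$2\ln \mathrm{PB}+p\ln2=(m+2n)\{\ell(\lambda)-w_n\ell(2\lambda)\},\qquad w_n=\frac{m+n}{m+2n}.\tag{1}$$

The ordinary Bayes factor for the same priors is an increasing function of $\ell(2\lambda)$, so it gives the ridge test of [5,6]. We keep $\lambda$ fixed as $n\to\infty$, so that the prior scale matrix and $S$ are of the same order.

Let $t_1,\dots,t_p$ be the eigenvalues of $\Sigma$. We assume that

$$\frac pn\to c\in(0,\infty),\qquad t_i\in[1,K],\qquad \frac1N\sum_{i=1}^p\delta_{t_i}\to H\ \text{ weakly},\tag{2}$$

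and that $n_1/n$ has a limit in $(0,1)$. Thus $H$ has total mass $c$. Power is computed under the isotropic local alternative

$$\theta\sim N_p(0,hN^{-1/2}I_p),\qquad h>0,\tag{3}$$

which is the isotropic case of the model in [6]. A test of level $\alpha$ has *efficacy* $e$ if its power tends to

$$\beta(e)=\Phi\big(h\sqrt{e/2}-z_{1-\alpha}\big).$$

Under $H_0$, the law of $Z$ given $T$ is free of $\Sigma$. We use its conditional quantiles as critical values, as in a rotation test [15], so the level is exact.

Write $\langle f\rangle=\int f(t)\,dH(t)$ and $\phi_\kappa(t)=t/(t+\kappa)$. Define

$$u(\kappa)=1-\langle\phi_\kappa\rangle,\quad \lambda(\kappa)=\kappa u(\kappa),\quad D(\kappa)=\Big\langle\frac1{t+\kappa}\Big\rangle,\quad a(\kappa,\kappa')=1-\langle\phi_\kappa\phi_{\kappa'}\rangle,$$

and $a(\kappa)=a(\kappa,\kappa)$. Let $\kappa_*=0$ if $c\le1$, and let $\kappa_*$ be the positive root of $a(\kappa)=0$ if $c>1$. Since $d\lambda/d\kappa=a(\kappa)$, the function $\lambda(\cdot)$ maps $(\kappa_*,\infty)$ increasingly onto an interval $(\lambda_*,\infty)$. Its inverse is denoted by $\kappa(\cdot)$. We have $\lambda_*=0$ for $c\le1$ and $\lambda_*<0$ for $c>1$.

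For distinct $\lambda_j>\lambda_*$, with $\kappa_j=\kappa(\lambda_j)$, and real $b_j$ not all zero, consider

$$\frac{\{\sum_j b_jD(\kappa_j)\}^2}{\sum_{i,j}b_ib_j\{1/a(\kappa_i,\kappa_j)-1\}}.\tag{4}$$

Let $e_*$ be the supremum of (4) over all finite families with $\lambda_j>0$. The following lemma makes $e_*$ the benchmark.

**Lemma 1.** *Assume (2) and (3).*

1. *Suppose that the $\lambda_j>\lambda_*$ are nonzero and $\sum_jb_jD(\kappa_j)\ge0$. The test that rejects for large $\sum_jb_j\ell(\lambda_j)$ has efficacy (4). The $b_j$ may be replaced by sequences converging to them.*
2. *Suppose that a test has level at most $\alpha+o(1)$ uniformly over the covariance matrices $O\Sigma O^T$, with $O$ orthogonal. Then its power, averaged over Haar distributed $O$, is at most $\beta(e_*)+o(1)$. The test may depend on $h$ and on the eigenvalues of $\Sigma$.*

If $w_n\to w$, the test (1) therefore has efficacy

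$$e(\lambda,w)=\frac{\{D(\kappa)-wD(\kappa')\}^2}{1/a(\kappa)-2w/a(\kappa,\kappa')+w^2/a(\kappa')-(1-w)^2},\tag{5}$$

where $\kappa=\kappa(\lambda)$ and $\kappa'=\kappa(2\lambda)$. The possible limits $w$ fill $[w_c,1]$, where $w_c=(1+c)/(2+c)$. The test based on $\ell(\lambda)$ alone has efficacy

$$e(\lambda,0)=\frac{a(\kappa)D(\kappa)^2}{1-a(\kappa)}.\tag{6}$$

We compare four efficacies:

$$e_0=\frac{c^2}{\langle t^2\rangle},\qquad e_{\rm BF}=\sup_{\lambda>0}e(\lambda,0),\qquad e_{\rm PB}=\sup_{\lambda>0,\ w_c\le w\le1}e(\lambda,w),\qquad e_\pm=\sup_{\lambda>\lambda_*}e(\lambda,0).$$

The first belongs to the original test, by Corollary 1, (A1) and (A3) of [1]. The next two belong to the best ordinary and the best posterior Bayes factor. By continuity in $w$, the restriction $m=O(n)$ made in [1] does not change $e_{\rm PB}$. The last allows negative $\lambda$, which corresponds to no prior.

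By Lemma 1, all four are at most $e_*$. Their worst-case efficiencies are

$$R_\bullet(c,K)=\inf_H\frac{e_\bullet}{e_*},$$

where $H$ ranges over the measures of mass $c$ on $[1,K]$.

**Theorem 1.** *Let $0<c\le1$, $K\ge1$ and $L=1+\ln\min\{K,1/(1-c)\}$. There are absolute constants $C_1,C_2>0$ such that*

$$\max\left\{\frac{C_1}{L},\ \frac{(1-c)^3}{1+c}\right\}\le R_{\rm PB}(c,K)\le\frac{C_2}{L}.$$

*For $c=1$ the same bounds hold for $R_{\rm BF}$. For $c<1$,*

$$\frac{1-c}{K}\le R_{\rm BF}(c,K)\le\frac{9(1+c)}{(1-c)^3K}.$$

When $\Sigma$ is known, the optimal statistic against (3) is asymptotically $Z^T\Sigma^{-2}Z$. A single resolvent cannot imitate an inverse square, but the difference of two resolvents in (1) can when $m/n$ is large. This difference comes from the second use of the data.

For $p>n$ the advantage remains on some spectra, but it no longer changes the order of the worst case. We write $\lesssim$ and $\asymp$ for inequalities and equalities up to positive constants. In the statements below, these constants depend only on $c$.

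**Theorem 2.** *Let $c>1$. Then*

$$R_{\rm PB}(c,K)\asymp R_{\rm BF}(c,K)\asymp K^{-1/2}.$$

*Nevertheless, $e_{\rm PB}/e_{\rm BF}$ is unbounded as $K$ and $H$ vary.*

The next theorem shows that the loss in Theorem 2 is caused by the positivity of the prior scale.

**Theorem 3.** *Let $c>1$. Then*

$$\frac{c(\sqrt c-1)^2}{4(\sqrt c+1)^4}\le\inf_{K\ge1}R_\pm(c,K)\le\frac14 .$$

*For every $H$, the lower bound already holds for the single choice $\kappa=\sqrt2\,\kappa_*$ in (6). In particular, the infimum tends to $1/4$ as $c\to\infty$.*

**Corollary 1.** *For every $c>0$, we have $R_0(c,K)\asymp K^{-2}$ and $\sup_H e_{\rm PB}/e_0\asymp K^2$. Hence the worst-case efficiencies have the orders in Table 1.*

**Table 1.** Exact order of the worst-case efficiency under (2) and (3), for fixed $c$ and $K\ge2$.

| Test | $c<1$ | $c=1$ | $c>1$ |
|---|---|---|---|
| Posterior Bayes factor, prior of [1] | $K^{-2}$ | $K^{-2}$ | $K^{-2}$ |
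| Ordinary Bayes factor (ridge test), best prior | $K^{-1}$ | $1/\ln K$ | $K^{-1/2}$ |
| Posterior Bayes factor, best prior | $1$ | $1/\ln K$ | $K^{-1/2}$ |
| Ridge test, negative parameter allowed | – | – | $1$ |

Tuning does not require knowledge of $H$. By (A1)–(A3) below, every term of (5) has a consistent estimator based on the eigenvalues of $T$. Suppose that we select, from a fixed finite list of priors, the one with the largest estimated efficacy. The calibration and the proof of Lemma 1(1) are both conditional on $T$. The selected test therefore has exact level and the largest efficacy in the list.

## 3. Least Favorable Spectra

The upper bounds on efficiency come from the following spectra.

1. **A large group of large eigenvalues.** Let $H_1=\gamma\delta_K+(c-\gamma)\delta_1$ with $\gamma=\min(c,1)/2$. The original test is dominated by the large eigenvalues, which a tuned test can discount.

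2. **A small group of small eigenvalues.** For $c<1$, let $H_2=\gamma\delta_1+(c-\gamma)\delta_K$ with $\gamma=c/(2K)$. For large $K$ the small eigenvalues carry almost all the information, and no positive ridge parameter gives them enough weight.

3. **Many equally informative scales.** For $c\le1$, let $J$ be the largest integer with $8^J\le K$ and $4^{-J}\ge1-c$. Let
$$H_3=C\sum_{j=0}^J4^{j-J}\delta_{8^j},$$
where $C$ makes the mass equal to $c$. Each scale contributes the same order to $e_*$, while one prior captures only the order of a single contribution.

4. **A gap just before rank $N$.** For $c>1$ and $0<\gamma\le1/2$, let
$$H_4=(1-\gamma)\delta_K+c'\delta_1,\qquad c'=c-1+\gamma .$$
The many small eigenvalues act as an implicit ridge, as in [10]. For $\gamma=K^{-1/2}$, a choice $\kappa\asymp K^{1/4}$ is much more efficient than any prior, because every prior forces $\kappa\gtrsim K^{1/2}$.

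## 4. Conclusions

Against isotropic alternatives, tuning the prior can multiply the efficacy of the test in [1] by order $K^2$, and no test can gain more. For $c<1$ the tuned posterior Bayes factor is within a constant of optimal for every spectrum, which is not true of the ordinary Bayes factor. For $c=1$ and $c>1$, worst-case losses of order $\ln K$ and $\sqrt K$ remain.

These results concern normal data and let $n\to\infty$ with $K$ and $\lambda$ fixed. They do not cover other prior families or anisotropic alternatives, for which the ordering of the tests may differ. The absolute constants in Theorem 1 have not been optimized.

## Appendix A. Proof

Put $g_\lambda(x)=1/(x+\lambda)$, $Q(\kappa)=\langle(t+\kappa)^{-2}\rangle$ and $B(\kappa)=\langle t^2(t+\kappa)^{-3}\rangle$. The identities

$$u=1-c+\kappa D,\qquad \lambda(\kappa)=\kappa-\langle t\rangle+\Big\langle\frac{t^2}{t+\kappa}\Big\rangle,\qquad \lambda(\kappa')-\lambda(\kappa)=(\kappa'-\kappa)a(\kappa,\kappa')\tag{A1}$$

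hold also for nonreal arguments. For positive arguments, $u$ is increasing and $a(\kappa,\kappa')\ge u(\max\{\kappa,\kappa'\})$.

Let $d_1\ge\dots\ge d_N$ be the positive eigenvalues of $T$, padded with zeros. We use the following facts, valid under (2) and $H_0$.

- The empirical law of the $d_i$ converges almost surely to a compactly supported law $F$ [16], and $d_1$ stays bounded.
- If $c>1$, then $d_N\to-\lambda_*$, the left endpoint of the support of $F$ ([17], Theorem 1.2).
- For $\lambda>0$ and continuous $f$, by [16] and Theorem 2 of [18],
$$\int g_\lambda\,dF=\frac1{\kappa(\lambda)},\qquad \frac1N\operatorname{tr}\{f(\Sigma)T(T+\lambda I_p)^{-1}\}\to\langle f\phi_{\kappa(\lambda)}\rangle.\tag{A2}$$

By Vitali's theorem and analytic continuation, (A2) extends to $\lambda>\lambda_*$, with $T(T+\lambda I_p)^{-1}$ defined by continuity at $\lambda=0$. Together with (A1), it gives

$$\kappa\kappa'\int g_\lambda g_{\lambda'}\,dF=\frac1{a(\kappa,\kappa')},\qquad \kappa=\kappa(\lambda),\quad\kappa'=\kappa(\lambda').\tag{A3}$$

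**Proof of Lemma 1.** We combine invariance with Le Cam's lemmas, as [19] does for sphericity tests. All calculations are under $H_0$.

Let $U=(U_1,\dots,U_p)$ be chosen uniformly among the ordered orthonormal eigenbases of $T$. The vector $Z$ and the $N-1$ residual contrasts are independent $N_p(0,\Sigma)$. By rotation invariance of these $N$ columns,

$$Z=\sqrt N\sum_{i\le\min(p,N)}\sqrt{d_i}\,v_iU_i,$$

where $v$ is uniform on the unit sphere of $\mathbb R^N$ and independent of $(U,d)$. Put $\mathbf g_\lambda=\operatorname{diag}\{g_\lambda(d_i)\}$. The determinant lemma gives $\ell(\lambda)=-\ln|\lambda\,v^T\mathbf g_\lambda v|$.

For a symmetric $N\times N$ matrix $E$, write $\tau(E)=N^{-1}\operatorname{tr}E$ and $q(E)=\sqrt N\{v^TEv-\tau(E)\}$. Suppose that $E$ depends only on $(U,d)$ and has bounded norm. Writing $v$ as a normalized Gaussian vector shows that, given $(U,d)$, $q(E)$ is asymptotically normal with variance $2\{\tau(E^2)-\tau(E)^2\}$. Joint normality follows by linearity.

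Let $A=U^T\Sigma^{-1}U$ and $G=A^2$. Define the $N\times N$ matrix $M$ by $M_{ij}=\sqrt{d_id_j}\,G_{ij}$ for $i,j\le\min(p,N)$, with all other entries zero. Then $Z^T\Sigma^{-2}Z=Nv^TMv$. Wishart moments and (A2) give $\operatorname{tr}M=\operatorname{tr}\Sigma^{-1}+O_P(1)$ and

$$\tau(M^2)-\tau(M)^2\to\langle t^{-2}\rangle,\qquad \tau(M\mathbf g_\lambda)\to\frac{\langle t^{-1}\rangle-D(\kappa)}{\kappa}.\tag{A4}$$

Under (3), $Z\sim N_p(0,\Sigma+hN^{-1/2}I_p)$. Expanding the likelihood ratio $\Lambda$ gives

$$\ln\Lambda=\frac h2q(M)-\frac{h^2}4\langle t^{-2}\rangle+o_P(1).\tag{A5}$$

*Part 1.* Up to a function of $T$, $\sqrt N\ell(\lambda)$ equals $-\kappa q(\mathbf g_\lambda)+o_P(1)$. By (A3), these variables have limiting covariances $2\{1/a(\kappa,\kappa')-1\}$. By (A4), their limiting covariance with (A5) is $hD(\kappa)$. Le Cam's third lemma proves Part 1.

*Part 2.* Split $M=M^d+M^o$ into its diagonal and off-diagonal parts. We first prove that

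$$\tau\{(M^d)^2\}-\tau(M)^2\to e_*\quad\text{in probability}.\tag{A6}$$

This needs a weak form of the concentration of eigenvector overlaps. Stronger forms are known under regularity conditions on $H$ [20], and the following argument avoids such conditions.

Given $d$, the matrix $U$ has Haar density proportional to $\exp(-\frac N2\sum_id_iA_{ii})$. Let $\partial$ be the derivative along the rotation of its columns $i$ and $j$. Then

$$\partial G_{ii}=-\partial G_{jj}=2G_{ij},\qquad \partial G_{ij}=G_{jj}-G_{ii},$$

and the log density has derivative $-N(d_i-d_j)A_{ij}$. Integration by parts, applied to $G_{ij}(G_{ii}-G_{jj})$, yields

$$\mathrm E[(G_{ii}-G_{jj})^2\mid d]=\mathrm E[4G_{ij}^2-N(d_i-d_j)A_{ij}G_{ij}(G_{ii}-G_{jj})\mid d].$$

Since $0\le A,G\le I_p$, it follows that for every $\eta>0$,

$$\mathrm E\,\frac1{N^2}\sum_{i,j\le\min(p,N)}\frac{(G_{ii}-G_{jj})^2}{|d_i-d_j|+\eta}\le\frac{4p}{N^2\eta}+\frac pN .$$

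Let $\pi$ be a subsequential limit in law of the random measures $N^{-1}\sum_{i\le\min(p,N)}\delta_{(d_i,G_{ii})}$. Its first marginal is $F_+=F-(1-c)_+\delta_0$. Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain, almost surely,

$$\iint\frac{(y-y')^2}{|x-x'|}\,d\pi(x,y)\,d\pi(x',y')<\infty .$$

This integral is at least $\int\operatorname{Var}_\pi(y\mid x)\{\int|x-x'|^{-1}dF_+(x')\}\,dF_+(x)$. Wherever the inner integral is finite, $F_+([x-\epsilon,x+\epsilon])=o(\epsilon)$. By the differentiation theorem for measures, such points form an $F_+$-null set. Hence $y$ is a function $y(x)$ under $\pi$.

Put $\psi(x)=xy(x)$, with $\psi(0)=0$. By (A3) and (A4),

$$\operatorname{Cov}_F(\psi,-\kappa g_\lambda)=D(\kappa),\qquad \operatorname{Cov}_F(\kappa g_\lambda,\kappa'g_{\lambda'})=1/a(\kappa,\kappa')-1 .$$

The $g_\lambda$, $\lambda>0$, span a dense subspace of $C[0,x_0]$ for every $x_0$. Therefore $\operatorname{Var}_F\psi=e_*$. This holds for every subsequential limit, which proves (A6).

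Now take a test $\varphi_n$, and set the pooled population mean to zero. The pooled sample mean is then one more residual. This replaces $N$ by $N+1$ and changes no limit. By sufficiency and averaging over $O$, we may assume that $\varphi_n$ is a function of $(d_i,|v_i|)_{i\le N}$.

Given $U$, $d$ and the $|v_i|$, the variable $q(M^o)$ is a quadratic form in independent signs, with coefficients $\sqrt N|v_iv_j|M^o_{ij}$. The operator norm of the coefficient matrix is $O_P(N^{-1/2}\ln N)$. Its squared Frobenius norm is $\tau\{(M^o)^2\}+o_P(1)$ by Chebyshev's inequality, since the rows of $M$ have bounded norm. By (A4) and (A6), this tends to $\langle t^{-2}\rangle-e_*$. A quadratic form in independent signs with zero diagonal, vanishing operator norm and convergent variance is asymptotically normal [21].

Along a subsequence, therefore, $(\varphi_n,q(M^d),q(M^o))$ converges in law to $(\varphi,\xi_1,\xi_2)$. Here $\xi_1\sim N(0,2e_*)$, and $\xi_2\sim N(0,2\langle t^{-2}\rangle-2e_*)$ is independent of $(\varphi,\xi_1)$. The limit of $\Lambda$ has mean one, so $\Lambda$ is uniformly integrable. The power thus tends to $\mathrm E\,\varphi\exp(h\xi_1/2-h^2e_*/4)$, where $\mathrm E\varphi\le\alpha$. By the Neyman–Pearson lemma, this is at most $\beta(e_*)$. □

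The rest of the appendix is deterministic.

**Lemma A1.** *We have $e_*\le\langle t^{-2}\rangle$. There are finite, compactly supported measures $\nu,\sigma$ on $[0,\infty)$ such that, for $\lambda,\lambda'>0$,*

$$D(\kappa(\lambda))=\int g_\lambda\,d\nu,\qquad \frac1{a(\kappa(\lambda),\kappa(\lambda'))}-1=\int g_\lambda g_{\lambda'}\,d\sigma.\tag{A7}$$

*For $\sigma$-almost every $x$, the boundary value $\kappa_x=\kappa(-x+i0)$ is nonreal and satisfies*

$$\lambda(\kappa_x)=-x,\qquad \langle|\phi_{\kappa_x}|^2\rangle=1.\tag{A8}$$

*With $\omega(x)=\langle|t+\kappa_x|^{-2}\rangle$, we have $d\nu=\omega\,d\sigma$ and $e_*=\int\omega\,d\nu$.*

**Proof.** In the expansion $1/a-1=\sum_{j\ge1}\langle\phi_\kappa\phi_{\kappa'}\rangle^j$, every term is a positive semidefinite kernel. Put $f=\sum b_j\phi_{\kappa_j}$. The denominator of (4) is then at least $\langle f^2\rangle$, and its numerator is $\langle f/t\rangle^2$. The Cauchy–Schwarz inequality gives the first claim.

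By (A2), $\kappa(\cdot)$ extends analytically to $\mathbb C\setminus(-\infty,0]$, preserves the upper half-plane, and has a simple pole at infinity. Hence $\langle t^j/(t+\kappa(\lambda))\rangle$ is the Stieltjes transform of a finite, compactly supported measure on $[0,\infty)$. Call this measure $\nu$ for $j=0$ and $\sigma$ for $j=2$. Then (A1) gives (A7).

Since $\lambda(\kappa)\to\infty$ as $|\kappa|\to\infty$, the function $\kappa(\cdot)$ is bounded on bounded sets. By (A1) and Stieltjes inversion, $\sigma$ has density $\operatorname{Im}\kappa_x/\pi$. The first equation of (A8) follows by continuity, and the second is its imaginary part.

Finally, $e_*$ is the supremum of $(\int g\,d\nu)^2/\int g^2d\sigma$ over a dense set of continuous functions. It is finite, so $\nu\ll\sigma$ and $e_*=\int(d\nu/d\sigma)^2d\sigma$. The identity $\operatorname{Im}D(\kappa_x)=-\omega(x)\operatorname{Im}\kappa_x$ identifies the density. □

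Two consequences of (A7) will be used. For $\lambda>0$ and $0\le w\le1$,

$$(1-w)^2e(\lambda,0)\le e(\lambda,w)\le e(\lambda,0)+e(\lambda,1).\tag{A9}$$

The first inequality holds because $(1-w)g_\lambda\le g_\lambda-wg_{2\lambda}\le g_\lambda$. For the second, write $g_\lambda-wg_{2\lambda}$ as the sum of the nonnegative functions $(1-w)g_\lambda$ and $w(g_\lambda-g_{2\lambda})$. Drop their cross term in the denominator and apply the Cauchy–Schwarz inequality.

**Lemma A2.** *Let $\lambda>0$, $\kappa=\kappa(\lambda)$ and $\kappa'=\kappa(2\lambda)$. Evaluate $u,D,Q,B$ at $\kappa$. Then $\kappa<\kappa'\le2\kappa$ and*

$$e(\lambda,1)\ge\frac{u^3\langle(t+\kappa)^{-1}(t+\kappa')^{-1}\rangle^2}{uQ+2D^2}.\tag{A10}$$

*For every $w\in[0,1]$,*

$$e(\lambda,w)\le\begin{cases}40e_0,&\kappa\ge K,\\[4pt] \dfrac{4K^2}{\langle t^2\rangle}a(\kappa)D^2+\dfrac{8a(2\kappa)^3Q^2}{B^2},&\kappa\le K.\end{cases}\tag{A11}$$

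**Proof.** Since $u$ increases, $\lambda(2\kappa)\ge2\lambda$, so $\kappa'\le2\kappa$. Put

$$\epsilon=\kappa'-\kappa,\quad a_1=a(\kappa),\quad a_2=a(\kappa'),\quad a_{12}=a(\kappa,\kappa'),\quad \Delta=\langle(\phi_\kappa-\phi_{\kappa'})^2\rangle .$$

Then $0<u\le a_1\le a_{12}\le a_2\le1$ and $2a_{12}=a_1+a_2+\Delta$. Formula (5) becomes

$$e(\lambda,1)=\frac{\epsilon^2\langle(t+\kappa)^{-1}(t+\kappa')^{-1}\rangle^2}{V},\qquad V=\frac{(a_1+a_2)\Delta+(a_2-a_1)^2}{2a_1a_2a_{12}}.\tag{A12}$$

From $\phi_\kappa-\phi_{\kappa'}=\epsilon t/\{(t+\kappa)(t+\kappa')\}$ we obtain

$$\Delta\le\epsilon^2Q,\qquad \epsilon B/2\le a_2-a_1\le2\epsilon D .$$

Thus $V\le\epsilon^2(Q/u^2+2D^2/u^3)$, which gives (A10).

Also $V\ge\epsilon^2B^2/(8a_2^3)$, so $e(\lambda,1)\le8a(2\kappa)^3Q^2/B^2$. If $\kappa\le K$, then $1-a_1\ge\langle t^2\rangle/(4K^2)$. Together with (6) and (A9), this gives the second case of (A11).

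If $\kappa\ge K$, then

$$D\le \frac c\kappa,\qquad Q\le \frac c{\kappa^2},\qquad 1-a_1\ge\frac{\langle t^2\rangle}{4\kappa^2},\qquad V\ge\Delta\ge\frac{\epsilon^2\langle t^2\rangle}{36\kappa^4}.$$

Hence $e(\lambda,0)\le4e_0$ and $e(\lambda,1)\le36e_0$, and (A9) gives the first case. □

**Proof of Theorem 1.** All implied constants in this proof are absolute. Put

$$\Gamma=\sup_{\kappa>0}u(\kappa)^2Q(\kappa).$$

*Step 1: $e_{\rm PB}\ge\Gamma/52$.* Since $c\le1$, we have $u\ge\kappa D$. Hence $-(D^3)'=3D^2Q\le3\Gamma/\kappa^2$, and integration to infinity gives $D(\kappa)^3\le3\Gamma/\kappa$. For every $y>0$,

$$D(\kappa)\le yQ(\kappa)+D(\kappa+y)\le\frac{y\Gamma}{u(\kappa)^2}+\Big(\frac{3\Gamma}y\Big)^{1/3}.$$

The choice $y=u^{3/2}\Gamma^{-1/2}$ gives $uD^2\le(1+3^{1/3})^2\Gamma\le6\Gamma$. The bracket in (A10) is at least $Q/2$, so

$$e(\lambda,1)\ge\frac{(u^2Q)^2}{4(u^2Q+2uD^2)}\ge\frac{(u^2Q)^2}{52\Gamma}.$$

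Taking the supremum proves the claim. If $c=1$, then $u=\kappa D$ and $Q\le D/\kappa$. Thus $u^2Q\le uD^2\le e(\lambda,0)$, and also $e_{\rm BF}\ge\Gamma$.

*Step 2: pointwise bounds on $\omega$.* Fix $x$ satisfying (A8). Put $r=|\kappa_x|$, $\chi=\kappa_x/(t+\kappa_x)$ and $W=\langle|\chi|^2\rangle=r^2\omega(x)$. By (A8), $W-2\langle\operatorname{Re}\chi\rangle=1-c$. We also have

$$4\operatorname{Re}\chi-|\chi|^2\le4\min(1,|\chi|),\qquad \min(1,|\chi|)\le\frac{3r}{t+r}.$$

The second inequality is trivial for $t\le2r$, and otherwise follows from $|t+\kappa_x|\ge t-r$. Therefore

$$W=2(1-c)+\langle4\operatorname{Re}\chi-|\chi|^2\rangle\le2(1-c)+12rD(r)\le12u(r).$$

Using $|\chi|\le\min(1,|\chi|)+|\chi|^2$, we get

$$x/r=|1-c+\langle\chi\rangle|\le1-c+3rD(r)+W\le15u(r).$$

So $x\le\lambda(15r)$, that is, $r\ge\kappa(x)/15$.

By (A1), $u(r)/r^2$ is decreasing. Put $\bar u(x)=u(\kappa(x))=x/\kappa(x)$. From $\omega\le12u(r)/r^2$ we obtain

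$$\omega(x)\le2700\,\frac{\bar u(x)^3}{x^2},\qquad \omega(x)\le48u(1).\tag{A13}$$

The second bound follows in this way for $r\ge1/2$. For $r<1/2$ it follows from $\omega\le4\langle t^{-2}\rangle\le8D(1)\le8u(1)$.

*Step 3: $e_*\lesssim L\Gamma$.* Differentiating (A7) gives

$$\int g_\lambda^2\,d\nu=\frac{Q(\kappa)}{a(\kappa)}\le\frac{\Gamma}{\bar u(\lambda)^3}.\tag{A14}$$

Let $\lambda_1=\lambda(1)=u(1)$. On $[0,\lambda_1]$ we have $1\le4\lambda_1^2g_{\lambda_1}^2$. By (A13) and (A14), this interval contributes at most $192\Gamma$ to $\int\omega\,d\nu$.

Divide $[\lambda_1,\infty)$ into at most $1+\log_2\{1/u(1)\}$ intervals, on each of which $\bar u$ at most doubles. On the interval with left endpoint $\lambda$, (A13) gives $\omega\lesssim\bar u(\lambda)^3g_\lambda^2$. By (A14), its contribution is $\lesssim\Gamma$. Finally,

$$u(1)\ge1-c+\frac c{1+K}\ge\max\Big\{1-c,\frac1{1+K}\Big\},$$

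so there are $\lesssim L$ intervals. Steps 1 and 3 prove the lower bounds $C_1/L$.

*Step 4: the upper bounds $C_2/L$.* Take $H_3$, and note that $J+1\asymp L$. If $J=0$, the bound $R_\bullet\le1$ suffices. Otherwise $c\ge3/4$, and the normalizing constant lies in $[9/16,1]$. Write $\rho_j=4^{j-J}$ and $K'=8^J$. Then $\langle t^2\rangle\asymp K'^2$ and $\rho_j^{3/2}8^{-j}=1/K'$.

For $0<\kappa\le K'$, let $8^j$ be the smallest atom that is at least $\kappa$. Summing geometric series, and keeping only that atom in $B$, gives

$$D\lesssim\rho_j8^{-j},\qquad Q\lesssim\rho_j8^{-2j},\qquad B\gtrsim\rho_j8^{-j}.$$

Moreover $a(2\kappa)\le1-c+4\kappa D(\kappa)\lesssim\rho_j$, because $1-c\le4^{-J}$. Apply (A11) with $K'$ in place of $K$. Both cases give $e(\lambda,w)\lesssim K'^{-2}$, for all $\lambda>0$ and $w\in[0,1]$.

Now take $\kappa_j=8^j$ and $b_j=\rho_j^{1/2}$ in (4), for $0\le j\le J$. Since $D(\kappa_j)\gtrsim\rho_j8^{-j}$, the numerator is $\gtrsim(J+1)^2K'^{-2}$. For $i\le j$ we have $a(\kappa_i,\kappa_j)\ge u(\kappa_j)\gtrsim\rho_j$. The denominator is therefore $\lesssim\sum_{i,j}2^{-|i-j|}\lesssim J+1$. Hence $e_*\gtrsim(J+1)K'^{-2}$, as required.

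*Step 5: the remaining bounds for $c<1$.* Let $\lambda\downarrow0$ in (A10) and use $\langle t^{-1}\rangle^2\le c\langle t^{-2}\rangle$. This gives

$$e_{\rm PB}\ge\frac{(1-c)^3}{1+c}\langle t^{-2}\rangle\ge\frac{(1-c)^3}{1+c}\,e_* .\tag{A15}$$

Similarly, (6) gives $e_{\rm BF}\ge(1-c)\langle t^{-1}\rangle^2/c\ge(1-c)\langle t^{-2}\rangle/K\ge(1-c)e_*/K$.

For $H_2$ and every $\kappa>0$,

$$D(\kappa)\le\frac{3c}{2(K+\kappa)},\qquad 1-a(\kappa)\ge\frac{cK^2}{2(K+\kappa)^2}.$$

Thus $e_{\rm BF}\le9c/(2K^2)$. On the other hand, (A15) gives $e_*\ge e_{\rm PB}\ge(1-c)^3c/\{2(1+c)K\}$. This proves the last bound. It also shows that $e_{\rm PB}/e_{\rm BF}$ is unbounded for $c<1$. □

For $c>1$, put $\kappa_0=\kappa(0)$. Then $\langle\phi_{\kappa_0}\rangle=1$ and $D(\kappa_0)=(c-1)/\kappa_0$.

**Lemma A3.** *If $c>1$, then*

$$e_*\le(1+\sqrt c)^4\min\left\{\frac{c-1}{\kappa_0^2},\ \frac{B(\kappa_*)}{\kappa_*}\right\}.$$

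**Proof.** For $\operatorname{Im}\lambda>0$, (A1) gives $\operatorname{Im}\lambda=(1-\langle|\phi_\kappa|^2\rangle)\operatorname{Im}\kappa$. Hence $\langle\phi_{|\kappa|}^2\rangle<1$, that is, $|\kappa|>\kappa_*$. So the Stieltjes transform $1/\kappa$ of $F$ is bounded. Stieltjes inversion gives $dF=r^{-2}d\sigma$, where $r=|\kappa_x|\ge\kappa_*$. Cauchy's formula for the bounded function $1/\kappa^2$ gives

$$\frac1{\kappa(\lambda)^2}=\int2\operatorname{Re}(1/\kappa_x)\,g_\lambda(x)\,dF(x),\qquad\lambda>\lambda_*.\tag{A16}$$

By (A8) and the triangle inequality, $r^2\omega=\langle|1-\phi_{\kappa_x}|^2\rangle\le(1+\sqrt c)^2$. Therefore

$$e_*=\int(r^2\omega)^2r^{-2}\,dF\le(1+\sqrt c)^4\,\mathcal I,\qquad \mathcal I=\int r^{-2}\,dF .$$

The quantity $\mathcal I$ is, up to normalization, Voiculescu's free Fisher information of $F$ [22]. We bound it by comparing three probability measures,

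$$P_x=|\phi_{\kappa_x}|^2H,\qquad P_0=\phi_{\kappa_0}H,\qquad P_*=\phi_{\kappa_*}^2H .$$

The densities of $P_x-P_0$ and $P_x-P_*$ have the signs of

$$t(\kappa_0-2\operatorname{Re}\kappa_x)-r^2\qquad\text{and}\qquad 2t(\kappa_*-\operatorname{Re}\kappa_x)-(r^2-\kappa_*^2),$$

respectively. Both expressions are affine in $t$ and nonpositive at $t=0$. On $t>0$, each changes sign at most once, from negative to positive. So the integral of a decreasing function under $P_x$ is at most its integral under $P_0$ or under $P_*$.

For real $\kappa\ge0$, (A1) gives $\{x+\lambda(\kappa)\}/(\kappa-\kappa_x)=1-\langle\phi_\kappa\phi_{\kappa_x}\rangle$. Taking imaginary parts yields

$$x+\lambda(\kappa)=|\kappa-\kappa_x|^2\int\frac{dP_x(t)}{t+\kappa}.\tag{A17}$$

At $\kappa=0$, comparison with $P_0$ gives $xr^{-2}\le D(\kappa_0)=(c-1)/\kappa_0$. Since $\int x^{-1}dF=1/\kappa_0$, we obtain $\mathcal I\le(c-1)/\kappa_0^2$.

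For $\kappa>\kappa_*$ and $\lambda=\lambda(\kappa)$, comparison with $P_*$ gives $1\le B(\kappa_*)|\kappa-\kappa_x|^2g_\lambda(x)$. Multiplying by $r^{-2}$ and integrating,

$$\mathcal I\le B(\kappa_*)\int\{\kappa^2r^{-2}-2\kappa\operatorname{Re}(1/\kappa_x)+1\}\,g_\lambda\,dF .$$

The last two terms cancel by (A2) and (A16). As $r\ge\kappa_*$, it follows that $\mathcal I\le B(\kappa_*)\kappa/\kappa_*^2$. Now let $\kappa\downarrow\kappa_*$. □

**Proof of Theorem 2.** Implied constants now depend on $c$.

*Lower bounds.* Write $\phi=\phi_{\kappa_0}$. Then $\langle\phi\rangle=1$, $\langle1-\phi\rangle=c-1$ and $a(\kappa_0)=\langle\phi(1-\phi)\rangle$. If $\kappa_0\ge\sqrt K$, then $1-\phi\ge1/(1+\sqrt K)$ on $[1,K]$. Otherwise $\phi\ge1/(1+\sqrt K)$ there. Letting $\lambda\downarrow0$ in (6), we get in both cases

$$e_{\rm BF}\ge\frac{\min(1,c-1)}{1+\sqrt K}\cdot\frac{(c-1)^2}{\kappa_0^2}.$$

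Lemma A3 gives $R_{\rm BF}\gtrsim K^{-1/2}$. By (A9), $e_{\rm PB}\ge e_{\rm BF}/(2+c)^2$, so the same holds for $R_{\rm PB}$.

*Upper bounds.* We may assume that $K\ge4$. Take $H_4$ with $\gamma=K^{-1/2}$. If $\lambda>0$, then $u(\kappa)>0$. This implies

$$\kappa>c-1,\qquad \frac{c-1}{1+\kappa}<\gamma+\frac\kappa K,$$

and hence $\kappa\gtrsim\sqrt K$. For such $\kappa\le K$,

$$D\le\frac c\kappa,\qquad Q\le\frac c{\kappa^2},\qquad B\ge\frac1{16K},\qquad a(2\kappa)\le\gamma+\frac{4\kappa}K\lesssim\frac\kappa K .$$

Since $\langle t^2\rangle\ge K^2/2$, (A11) gives $e(\lambda,w)\lesssim1/(\kappa K)\lesssim K^{-3/2}$. For $\kappa\ge K$ it gives $e(\lambda,w)\lesssim K^{-2}$. Thus $e_{\rm BF},e_{\rm PB}\lesssim K^{-3/2}$.

At $\kappa=(2c/\gamma)^{1/2}$, however, $a(\kappa)\ge\gamma-c/\kappa^2=\gamma/2$, so $\kappa>\kappa_*$. Also $D(\kappa)\ge(c-1)/(2\kappa)$. Therefore

$$e_*\ge e_\pm\ge\frac{(c-1)^2}{16cK},$$

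which proves the upper bounds.

*The ratio $e_{\rm PB}/e_{\rm BF}$.* Take $H_4$ with $\gamma$ fixed, and let $K\to\infty$. Put $\xi=1/(1+\kappa)$. Uniformly for $0<\kappa\le\sqrt K$,

$$D=c'\xi+o(1),\qquad u=\gamma-c'\xi+o(1),\qquad a=\gamma-c'\xi^2+o(1).$$

For $\kappa\ge\sqrt K$, (6) is at most $c^2(1/\kappa+1/K)^2/(1-\gamma)=o(1)$. Maximizing (6), first with the constraint $u>0$ and then without it, gives

$$e_{\rm BF}\le\frac{\gamma^3}{1-\gamma}+o(1),\qquad e_\pm\le\frac{c'\gamma^2}{4(1-\gamma)}+o(1).\tag{A18}$$

Next fix $\kappa$ with $c'\xi<\gamma$, so that $\lambda=\lambda(\kappa)>0$ for large $K$. Put $\xi'=1/(1+\kappa')$. In (A12), the bracket equals $c'\xi\xi'+o(1)$, and

$$\Delta/\epsilon^2=c'(\xi\xi')^2+o(1),\qquad (a_2-a_1)/\epsilon=c'\xi\xi'(\xi+\xi')+o(1).$$

Hence

$$e(\lambda,1)=\frac{2c'a_1a_2a_{12}}{a_1+a_2+c'(\xi+\xi')^2}+o(1).$$

Let $K\to\infty$ and then $\kappa\to\infty$. The numbers $a_1,a_2,a_{12}$ tend to $\gamma$, so

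$$\liminf_{K\to\infty}e_{\rm PB}\ge c'\gamma^2.\tag{A19}$$

By (A18), $\liminf_{K\to\infty} e_{\rm PB}/e_{\rm BF}\ge(c-1)(1-\gamma)/\gamma$. This is unbounded as $\gamma\downarrow0$. □

**Proof of Theorem 3.** By (A18), (A19) and $e_*\ge e_{\rm PB}$, we have $\inf_KR_\pm\le1/\{4(1-\gamma)\}$. Letting $\gamma\downarrow0$ gives the upper bound.

For the lower bound, let $\kappa=\sqrt2\,\kappa_*$ and $y=\kappa_*/(t+\kappa_*)\in(0,1)$. The function $1-\{1+(\sqrt2-1)y\}^{-2}$ is concave in $y$, with values $0$ and $1/2$ at the endpoints. Hence

$$a(\kappa)=\int\big[1-\{1+(\sqrt2-1)y\}^{-2}\big]\,dP_*\ge\frac12\int y\,dP_*=\frac{\kappa_*B(\kappa_*)}2 .$$

By the Cauchy–Schwarz inequality, $\kappa D(\kappa)=c-\langle\phi_\kappa\rangle\ge c-\sqrt c$. So (6) is at least

$$a(\kappa)D(\kappa)^2\ge\frac{(c-\sqrt c)^2}4\cdot\frac{B(\kappa_*)}{\kappa_*}.$$

Lemma A3 completes the proof. □

**Proof of Corollary 1.** For every $H$,

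$$\frac{e_{\rm PB}}{e_0}\le \frac{e_*}{e_0}\le\frac{\langle t^{-2}\rangle\langle t^2\rangle}{c^2}\le K^2 .$$

For $H_1$ we have $e_0\lesssim K^{-2}$. At $\kappa=4c$, we have $a\ge u\ge1/4$ and $D\ge c/\{2(1+4c)\}$. Hence $\lambda(\kappa)>0$ and $e_{\rm BF}\gtrsim1$. By (A9), $e_*\ge e_{\rm PB}\gtrsim1$, which proves both claims. The other rows of Table 1 follow from Theorems 1–3. □

## References

1. Jiang, Y.; Xu, X. A two-sample test of high dimensional means based on posterior Bayes factor. *Mathematics* **2022**, *10*, 1741.
2. Aitkin, M. Posterior Bayes factors. *J. R. Stat. Soc. Ser. B* **1991**, *53*, 111–128.
3. Bai, Z.; Saranadasa, H. Effect of high dimension: By an example of a two sample problem. *Stat. Sin.* **1996**, *6*, 311–329.
4. Chen, S.X.; Qin, Y.L. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Stat.* **2010**, *38*, 808–835.
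5. Chen, L.S.; Paul, D.; Prentice, R.L.; Wang, P. A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *J. Am. Stat. Assoc.* **2011**, *106*, 1345–1360.
6. Li, H.; Aue, A.; Paul, D.; Peng, J.; Wang, P. An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Stat.* **2020**, *48*, 1815–1847.
7. Li, H.; Aue, A.; Paul, D. High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* **2020**, *26*, 2541–2571.
8. Robinson, B.D.; Latimer, V. Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.
9. Wang, P. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.
10. Kobak, D.; Lomond, J.; Sanchez, B. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *J. Mach. Learn. Res.* **2020**, *21*(169), 1–16.
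11. Wu, D.; Xu, J. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. arXiv:2006.05800.
12. Patil, P.; Du, J.-H.; Tibshirani, R.J. Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233.
13. Zoh, R.S.; Sarkar, A.; Carroll, R.J.; Mallick, B.K. A powerful Bayesian test for equality of means in high dimensions. *J. Am. Stat. Assoc.* **2018**, *113*, 1733–1741.
14. A Bayes-motivated quadratic-form test for high-dimensional mean testing. arXiv:2512.10537.
15. Langsrud, Ø. Rotation tests. *Stat. Comput.* **2005**, *15*, 53–60.
16. Silverstein, J.W. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivar. Anal.* **1995**, *55*, 331–339.
17. Bai, Z.D.; Silverstein, J.W. Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* **1999**, *27*, 1536–1555.
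18. Ledoit, O.; Péché, S. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields* **2011**, *151*, 233–264.
19. Onatski, A.; Moreira, M.J.; Hallin, M. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Stat.* **2013**, *41*, 1204–1231.
20. Ding, X.; Li, Y.; Yang, F. Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.
21. de Jong, P. A central limit theorem for generalized quadratic forms. *Probab. Theory Relat. Fields* **1987**, *75*, 261–277.
22. Voiculescu, D. The analogues of entropy and of Fisher's information measure in free probability theory, I. *Commun. Math. Phys.* **1993**, *155*, 71–92.
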